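# The Price of Refitting: A Fourth-Root Law for Selecting among Arbitrary Bounded Estimators in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** One of $M$ fitting procedures is chosen from the data and then fitted on the same data. We ask how much worse this is than the best of the $M$ full-data fits, with no stability, smoothness or convexity assumption. Consider fixed-design regression with Gaussian noise of known variance $\sigma^2$, where the signal and the fits have empirical norm at most $\sigma$. The minimax excess mean squared error is of order $\sigma^2\min\{1,(\log M)^{1/2}n^{-1/4}\}$, up to a power of $\log n$ in the lower bound. An explicit randomized validation rule attains the upper bound.

The rule also applies in random design with bounded signal and fits and sub-gaussian noise, provided one can sample from a law within bounded $\chi^2$-divergence of the data law. With a leading constant above one, its remainder is of order $\log M/\sqrt n$. In that setting no leading constant permits a smaller worst-case order, even for least squares with one convex penalty.

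# 1 Selecting and Refitting

Let $D$ consist of $n$ independent observations $Z_i=(x_i,y_i)$ with law $\Pi$, where $x\sim\mu$ and $y=g^*(x)+\epsilon$. The response may lie in any Euclidean space. Suppose that $|g^*|\le G$ and that

$$E[e^{\langle\epsilon,v\rangle}\mid x]\le e^{\sigma^2|v|^2/2}\quad\text{for all }v.$$

Let $\Lambda$ have $M\ge2$ elements. For each $\lambda\in\Lambda$, a measurable procedure turns a dataset of size $n$ into a function $\hat g_\lambda(\cdot|D)$ bounded by $G$. Nothing else is assumed about these procedures. A *selection rule* picks $\hat\lambda$ from $D$, possibly at random, and reports $\hat g_{\hat\lambda}(\cdot|D)$. Write $\|h\|^2=\int|h|^2d\mu$ and

$$R(\lambda)=E\|\hat g_\lambda(\cdot|D)-g^*\|^2,\qquad R(\hat\lambda)=E\|\hat g_{\hat\lambda}(\cdot|D)-g^*\|^2 .$$

The note *K-Fold Cross-Validation* [1] seeks an oracle inequality for such a refitted model, with a remainder of order entropy$/n$ in squared error. Its Lemmas 3 and 6 assert that entropy controls the noise even when the function class is built from that noise. This is false. The class $\{\epsilon/\|\epsilon\|_D\}$ has entropy zero, yet its only member has inner product $\|\epsilon\|_D$ with $\epsilon$. We determine what entropy alone does guarantee. Our benchmark is the oracle trained on all $n$ observations, whereas [1] uses the fits on the training folds.

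Suppose we can sample from a law $Q$ with

$$\chi^2(Q\|\Pi)\le\kappa .\tag{1}$$

Two examples arise when $\mu$ is known, as the ridge penalty of [1] also requires.

- For $N(0,\sigma^2)$ noise, take $Q=\mu\otimes N(0,\sigma^2)$ and $\kappa=e^{G^2/\sigma^2}-1$.
- For labels $\pm1$ with $|g^*|\le G<1$, use fair random labels and $\kappa=G^2/(1-G^2)$.

**The rule.** Put $s^2=\sigma^2+G^2$ and $B=\log(eM)$. Fix $a\in(0,\frac12]$ and $\gamma>0$, and set $\eta=a/(2s^2)$ and $H=\lceil1/(\gamma B)\rceil$. For a positive probability vector $p$ on $\Lambda$, define a flatter probability vector $F(p)$ by

$$F(p)_\lambda\propto e^{-h_\lambda},\qquad\text{where } h_\lambda\ge0\text{ solves }h_\lambda+\gamma h_\lambda^2=-\log p_\lambda .$$

Random weights $p^T(D)$ are defined recursively, starting from uniform $p^0$. To obtain $p^{T+1}(D)$, choose an index $I$ uniformly and form $D'$ by replacing $Z_I$ with a draw from $Q$. Compute $p^T(D')$ with fresh randomness, and set

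$$p^{T+1}(D)_\lambda\propto F(p^T(D'))_\lambda\,\exp\left(-\eta\,|y_I-\hat g_\lambda(x_I|D')|^2\right).$$

Finally, draw $T$ uniformly from $\{0,\dots,H-1\}$ and draw $\hat\lambda$ from $F(p^T(D))$.

We show the following three results.

**Theorem 1.** *Assume the setting above and (1). Put $\psi=s^2B\sqrt{\kappa/n}$. With $\gamma=\sqrt{\kappa/n}/(2B)$, the rule uses at most $2M\sqrt{n/\kappa}$ additional fits and satisfies*

$$(1-a)R(\hat\lambda)\le\min_\lambda R(\lambda)+\frac{5\psi}{a}.$$

*With $a=\min\{\frac12,\sqrt\psi/G\}$, it satisfies $R(\hat\lambda)\le\min_\lambda R(\lambda)+9G\sqrt\psi$.*

The main result is that the exponent $1/4$ in the last bound is correct already for Gaussian noise and the in-sample norm of [1]. Let $y=g^*+\epsilon\in\mathbb R^n$, with $\epsilon\sim N(0,\sigma^2I)$ and $\sigma$ known. Measure risk in $\|h\|_D^2=\frac1n\sum_ih_i^2$, and define

$$\Delta_n(M,G)=\sup_{(\hat g_\lambda)}\ \inf_{\hat\lambda}\ \sup_{\|g^*\|_D\le G}\left(R(\hat\lambda)-\min_\lambda R(\lambda)\right).$$

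The outer supremum is over all families of $M$ procedures with $\|\hat g_\lambda\|_D\le G$. The selection rule may know these procedures completely.

**Theorem 2.** *For $M\ge2$ and $2\sigma/\sqrt n\le G\le\sigma$,*

$$\frac{\delta}{(\log n)^{C}}\lesssim\Delta_n(M,G)\lesssim\delta,\qquad\text{where }\ \delta=G^2\min\left\{1,\ \frac{\sigma\log M}{G\sqrt n}\right\}^{1/2}.$$

When $G=\sigma$, choosing between just two fits can therefore cost $\sigma^2n^{-1/4-o(1)}$. Choosing between two fixed vectors costs only $O(\sigma^2n^{-1/2})$.

The inequality in [1] allows an unspecified leading constant. In random design, this does not restore a near-parametric remainder against the full-data oracle.

**Theorem 3.** *For each $L\ge1$ there are $c_L>0$ and $n_L$ such that the following holds for $n\ge n_L$ and $M\ge2$. There exist*

- *a convex class $\mathcal G$ of functions bounded by $1$, a convex penalty $P$, and a set $\Lambda\subset(0,1]$ of size $M$;*
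- *a finite family of laws with a common $\mu$ and $|y|\le1$, all satisfying (1) with the same $Q$ and $\kappa=1$.*

*For these, the fits*

$$\hat g_\lambda(\cdot|D)=\arg\min_{g\in\mathcal G}\ \tfrac12\|y-g\|_D^2+\lambda P(g)$$

*are almost surely unique. Every estimator $\tilde g$ satisfies, for some law in the family,*

$$E\|\tilde g-g^*\|^2\ge L\min_\lambda R(\lambda)+c_L\min\left\{1,\frac{\log M}{\sqrt n}\right\}.$$

All bounds are in expectation, and we do not analyze ordinary $K$-fold cross-validation. The lower bounds use specially built examples that depend on $n$. The fits in Theorem 2 are not claimed to be penalized least squares fits. The criterion in Theorem 3 has no ridge term, and its penalty is not claimed to be a power of a semi-norm.

### Earlier work

For candidates independent of the data, selection costs $\sqrt{\log M/n}$ in the worst case [2]. Results for candidates fitted on the same data restrict the procedures. They cover projections and affine estimators [3–6], Lipschitz estimators [7], and the cross-validated Lasso [8]. Lecué and Mitchell [9] need additional regularity for the refitted model, and Feng and Simon [10] study the average of the fold fits for that reason. Luo and Barber [11] prove limits on black-box testing of a procedure's risk, which is a different question from regret. Ideas borrowed in the proofs are credited where they are used.

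### Notation

The symbols $c,C$ denote positive absolute constants, and $u\lesssim v$ means $u\le Cv$. We write $\|\cdot\|_D$ and $\langle\cdot,\cdot\rangle_D$ for the empirical norm and inner product, and $\|\cdot\|_2$ for the unnormalized Euclidean norm.

# 2 Proof

### Step 1: Bound the risk of the rule

Let $\tau^2=\chi^2(Q\|\Pi)/n$. We prove that, for every $\gamma>0$ and $\lambda\in\Lambda$,

$$(1-a)R(\hat\lambda)\le R(\lambda)+\frac{2s^2}{a}\left(\frac{\tau^2}{2\gamma}+3\gamma B^2\right).\tag{2}$$

Fix $\lambda$ and write $e_k(D)=\|\hat g_k(\cdot|D)-g^*\|^2$. Let $h^T(D)$ be the number $h_\lambda$ attached to $p^T(D)$. Put

$$\phi_T=E\left[-\log p^T(D)_\lambda\right],\qquad \Gamma_T(D)=(1-a)\sum_kF(p^T(D))_k\,e_k(D)-e_\lambda(D).$$

Consider one update, and let $\xi_k=|y_I-\hat g_k(x_I|D')|^2-|\epsilon_I|^2$. By Lemma 1,

$$-\log p^{T+1}(D)_\lambda\le h^T(D')+\gamma B^2+\eta\xi_\lambda+\log\sum_kF(p^T(D'))_k\,e^{-\eta\xi_k}.$$

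The removed observation $Z_I$ has law $\Pi$ and is independent of $(D',p^T(D'))$. Integrating it out with Jensen's inequality and Easy Lemma 1 gives

$$\phi_{T+1}\le Eh^T(D')+\gamma B^2-\eta\,E\Gamma_T(D').$$

We now pass from $D'$ back to $D$ using Lemma 0. The definition of $h_\lambda$ is chosen so that

$$Eh^T(D')\le Eh^T(D)+\tau\sqrt{Eh^T(D)^2}\le E\left[h^T(D)+\gamma h^T(D)^2\right]+\frac{\tau^2}{4\gamma}=\phi_T+\frac{\tau^2}{4\gamma}.$$

In particular, every $\phi_T$ is finite by induction. Since $\eta|\Gamma_T|\le4\eta G^2\le1$, Lemma 0 also gives

$$\eta\,E\Gamma_T(D)-\eta\,E\Gamma_T(D')\le\tau\le\frac{\tau^2}{4\gamma}+\gamma B^2 .$$

Combining the last three displays,

$$\eta\,E\Gamma_T(D)\le\phi_T-\phi_{T+1}+\frac{\tau^2}{2\gamma}+2\gamma B^2 .$$

Average over $T<H$. The left side becomes $\eta\left((1-a)R(\hat\lambda)-R(\lambda)\right)$. As $\phi_H\ge0$ and $\phi_0/H=(\log M)/H\le\gamma B^2$, we obtain (2).

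The stated value of $\gamma$ gives the first bound of Theorem 1. All risks are at most $4G^2$, so the excess risk is at most $\min\{4G^2,\ 4aG^2+5\psi/a\}$. This gives the second bound.

### Step 2: Bound $\Delta_n$ from above

Draw independent $W_1,\dots,W_n\sim N(0,I_n)$, with average $\bar W$, and put

$$Z_i=y+\sigma\sqrt n\,(W_i-\bar W).$$

Computing covariances shows that the $Z_i$ are independent $N(g^*,n\sigma^2I)$ vectors. Their average is $y$. (Such randomized splitting goes back at least to Nemirovski [12].)

Treat the $Z_i$ as responses without covariates in the space $(\mathbb R^n,\langle\cdot,\cdot\rangle_D)$, and let each procedure act on their average. The noise condition holds because $\langle Z_i-g^*,v\rangle_D\sim N(0,\sigma^2\|v\|_D^2)$. For $Q=N(0,n\sigma^2I)$,

$$\chi^2(Q\|\Pi)=e^{\|g^*\|_D^2/\sigma^2}-1\le2G^2/\sigma^2 .$$

Theorem 1 applies with $\psi\lesssim\sigma G\log M/\sqrt n$. Hence $\Delta_n\le\min\{4G^2,9G\sqrt\psi\}\lesssim\delta$.

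### Step 3: Bound $\Delta_n$ from below

Rescale so that $\sigma=1$, and let $d=\lfloor nG^2/4\rfloor\ge1$. Take the law of $(\lambda^*,\theta)$ from Lemma 4, pad $\theta$ with zeros to length $n$, and use $g^*=\theta$. Write

$$m(y)=E[\theta\mid y],\qquad m_\lambda(y)=E[\theta\mid y,\lambda^*=\lambda].$$

Let $u_\lambda(y)$ be the unit vector along $m_\lambda(y)-m(y)$, or a fixed unit vector if that difference is zero or undefined. Define

$$\hat g_\lambda=m(y)+\sqrt d\,u_\lambda(y).$$

The signal and all fits have Euclidean norm at most $2\sqrt d\le\sqrt n\,G$.

Given $y$, all $M$ fits have the same expected loss, because they are equally far from the posterior mean. Every selection rule therefore satisfies

$$E\|\hat g_{\hat\lambda}-\theta\|_2^2=E\|m-\theta\|_2^2+d .$$

On the other hand, conditioning on $(y,\lambda^*)$ gives

$$E\|\hat g_{\lambda^*}-\theta\|_2^2=E\|m-\theta\|_2^2+d-2\sqrt d\,E\|m_{\lambda^*}-m\|_2 .$$

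The noise is independent of $(\lambda^*,\theta)$, so this last expectation is at least $n$ times the prior mean of $\min_\lambda R(\lambda)$. Subtracting and applying Lemma 4,

$$\Delta_n\ge\frac{2\sqrt d}{n}\,E\|m_{\lambda^*}-m\|_2\gtrsim\frac dn\min\left\{1,\frac{\log M}{\sqrt d}\right\}^{1/2}(\log n)^{-C}.$$

Since $nG^2/8\le d\le nG^2/4$, Theorem 2 follows.

### Step 4: Allow any leading constant

Lemma 5 gives the family of laws and $M$ procedures for which the inequality of Theorem 3 holds. Lemma 6 reproduces these procedures, outside a $\mu$-null set, as convex penalized least squares fits. This proves Theorem 3. $\square$

## 2.1 Lemmas

### 2.1.1 Lemma 0

Let $f$ be a function of a dataset and of independent auxiliary randomness, with $Ef(D)^2<\infty$. Then

$$|Ef(D')-Ef(D)|\le\tau\sqrt{Ef(D)^2}.$$

(This is the one-point case of the shuffling argument for sample amplification of Axelrod et al. [13].)

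**Proof**

With respect to $\Pi^n$, the law of $D'$ has density $\frac1n\sum_i\frac{dQ}{d\Pi}(Z_i)$. This density has mean $1$ and variance $\tau^2$. Apply Cauchy–Schwarz. $\square$

### 2.1.2 Lemma 1

For every positive probability vector $p$, we have $-\log F(p)_\lambda\le h_\lambda+\gamma B^2$.

(Flattening the weights so that old losses are forgotten is an idea from expert tracking [14]. Averaging exponential weights over time is standard; see [2].)

**Proof**

Let $V=\sum_ke^{-h_k}$ and $F_k=F(p)_k$. Since $h_k\le-\log p_k$, we have $V\ge1$, and so $0\le h_k\le\log(1/F_k)$. By Jensen's inequality,

$$1=\sum_kp_k=V\sum_kF_ke^{-\gamma h_k^2}\ge V\exp\Big(-\gamma\sum_kF_kh_k^2\Big).$$

Thus $\log V\le\gamma\sum_kF_k\log^2(e/F_k)$. The function $\log^2(ex)$ is concave on $[1,\infty)$, so the sum is at most $B^2$. $\square$

### 2.1.3 Lemma 2

Consider a random pair $(b,\theta)\in\{0,1\}\times\{0,1\}^d$, observed through $y=\theta+z$ with independent standard Gaussian $z$. Put

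$$q(y)=\Pr(b=1\mid y),\qquad\beta(y)=E[\theta\mid y,b=1]-E[\theta\mid y,b=0].$$

Call its law a *$(d,p,v)$-block* if

$$\Pr\left(\tfrac14\le q(y)\le\tfrac34\ \text{ and }\ \|\beta(y)\|_2^2\ge v\right)\ge p>0 .\tag{3}$$

In words, with probability at least $p$ the data leave the bit undecided although it matters for estimating $\theta$.

There is an absolute constant $c_1\in(0,0.4]$ with the following property. Suppose that a $(d,p,v)$-block exists and that $\ell$ is an integer with $p\ell\ge2^{16}$.

**(a)** A $(d\ell,\ c_1/\sqrt\ell,\ c_1p\ell v)$-block exists.

**(b)** If $M\ge2^{36}$ and $\ell\le\log^2M$, there is a law of $(\lambda^*,\theta)\in\Lambda\times\{0,1\}^{d\ell}$ such that, in the notation of Step 3,

$$\Pr\left(\|m_{\lambda^*}-m\|_2^2\ge c_1p\ell v\right)\ge c_1 .$$

(The proof uses a random code at its decoding threshold. The $\sqrt\ell$ width of this threshold is classical; see [15].)

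**Proof**

*The code.* Draw $x^0,\dots,x^N\in\{0,1\}^\ell$ with independent entries distributed as $b$. Given this codebook, choose $k^*$ uniformly from $\{0,\dots,N\}$. Independently for $i\le\ell$, draw $\theta_i\in\{0,1\}^d$ from the block conditioned on $b=x_i^{k^*}$. Let $\theta=(\theta_1,\dots,\theta_\ell)$ and $y_i=\theta_i+z_i$.

Let $\nu_0$ be the law of one codeword, let $\nu_y=\bigotimes_i\mathrm{Bernoulli}(q(y_i))$, and let $f=d\nu_y/d\nu_0$. For a fixed codebook, the posterior weights of the index are $\omega_k\propto f_k:=f(x^k)$. The vector $\mu_k=E[\theta\mid y,k^*=k]$ has $i$th part

$$(\text{a function of }y_i)+x_i^k\,\beta(y_i).\tag{4}$$

Write $m=\sum_k\omega_k\mu_k$ and $\bar x=\sum_k\omega_kx^k$.

We average over the codebook, so by symmetry we may assume $k^*=0$. Then the triples $(x_i^0,\theta_i,y_i)$ are independent copies of the block, and $x^1,\dots,x^N$ are independent of them. Given $y$, the word $x^0$ has law $\nu_y$.

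*An event that does not depend on $N$.* Let $\alpha=2^{-12}$. Let $T$ be the set of $i$ for which $y_i$ lies in the event of (3). Let $\mathcal E$ be the event that

$$\nu_y(f>f_0)\le\alpha,\qquad|\log f_0-E\log f_0|\le\sqrt{12\ell/\alpha},\qquad|T|\ge p\ell/2 .$$

The first condition has probability at least $\alpha$, because $x^0\sim\nu_y$ given $y$.

For the second, $\log f_0$ is a sum of $\ell$ independent terms $\log\Pr(b=x_i^0\mid y_i)-\log\Pr(b=x_i^0)$. Both logarithms are nonpositive. Each has second moment at most $8e^{-2}$, since $t\log^2t\le4e^{-2}$ on $[0,1]$. Hence $\operatorname{Var}(\log f_0)\le3\ell$.

By Chebyshev's inequality, the second and third conditions each fail with probability at most $\alpha/4$. So $\Pr(\mathcal E)\ge\alpha/2$. On $\mathcal E$ we also have $f_0\ge\nu_y(f\le f_0)\ge\frac12$.

*The other codewords.* Condition on $(x^0,y)\in\mathcal E$ and suppose $N\ge256f_0$. Let $\mathcal F$ be the set of words $x$ that have $f(x)\le f_0$ and differ from $x^0$ in at least $|T|/8$ positions of $T$.

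Under $\nu_y$, the positions of $T$ differ from $x^0$ independently, each with probability at least $\frac14$. Chebyshev's inequality gives $\nu_y(\mathcal F)\ge1-\alpha-16/|T|\ge\frac12$. Put

$$S=\sum_{k\ge1}f_k,\qquad S'=\sum_{k\ge1}f_k1\{x^k\in\mathcal F\}.$$

Then $ES=N$, $ES'\ge N/2$ and $\operatorname{Var}S'\le Nf_0$. With probability at least $\frac78$, we therefore have both $S\le16N$ and $S'\ge N/4$. In that case

$$\frac1{|T|}\sum_{i\in T}|x_i^0-\bar x_i|=\sum_k\omega_k\,\frac{\#\{i\in T:x_i^k\ne x_i^0\}}{|T|}\ge\frac{N/4}{17N}\cdot\frac18=\frac1{544}=:\rho .\tag{5}$$

*Part (a).* On $\mathcal E$, exactly one power of two $N$ satisfies $256f_0\le N<512f_0$. It belongs to a deterministic set of at most $C\sqrt\ell$ values. Fix a value $N$ for which $\mathcal E$ and these inequalities hold with probability at least $c/\sqrt\ell$, and condition on such a pair $(x^0,y)$.

The probability that some $f_k$ exceeds $f_0$ is at most $N\nu_y(f>f_0)/f_0\le512\alpha=\frac18$. So with probability at least $\frac34$ we have (5) and

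$$\frac1{17\cdot512}\le\omega_0=\max_k\omega_k\le\frac1{64}.$$

Give the codewords independent fair signs $c_k$, and define the new bit by $b'=1\{c_{k^*}=1\}$. For fixed signs, its functions $q'$ and $\beta'$ satisfy

$$2q'-1=\sum_kc_k\omega_k,\qquad2q'(1-q')\beta'=\sum_kc_k\omega_k(\mu_k-m).$$

The first sum has variance at most $\frac1{64}$, so $q'\in[\frac14,\frac34]$ with probability at least $\frac{15}{16}$. For at least one of the two values of $c_0$, the second sum has norm at least $\omega_0\|\mu_0-m\|_2$. Both properties hold together with probability at least $\frac7{16}$. By (4), (5) and Cauchy–Schwarz,

$$\|\mu_0-m\|_2^2\ge v\sum_{i\in T}(x_i^0-\bar x_i)^2\ge\rho^2p\ell v/2 .$$

Thus, on average over codebooks and signs, the event $\{q'\in[\frac14,\frac34],\ \|\beta'\|_2^2\ge cp\ell v\}$ has probability at least $c/\sqrt\ell$. Fix a codebook and signs that do at least as well as the average.

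*Part (b).* On $\mathcal E$, at least $\frac14\log_2M$ powers of two satisfy $256f_0\le N\le\sqrt Mf_0$. They all belong to a deterministic set of size at most $C\sqrt\ell+\log_2M\lesssim\log M$. So for one fixed $N$, the event $\mathcal E$ and these inequalities hold with probability at least $c$. Condition on such a pair $(x^0,y)$.

Give the codewords independent uniform labels in $\Lambda$, and let $\lambda^*$ be the label of $k^*$. The sum of $f_k$ over the other codewords with this label has mean $N/M\le f_0/\sqrt M$. With probability at least $\frac78$, it is at most $8f_0/\sqrt M\le\rho f_0/2$.

When this happens, the posterior mean $\bar x'$ of the codeword given $(y,\lambda^*)$ is within $\rho/2$ of $x^0$ in every position. Combining this with (4) and (5), we get with probability at least $\frac34$ that

$$\|m_{\lambda^*}-m\|_2^2\ge v\sum_{i\in T}(\bar x_i'-\bar x_i)^2\ge\rho^2p\ell v/8 .$$

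Again fix a codebook and labels that do at least as well as the average. $\square$

### 2.1.4 Lemma 3

For every $d\ge1$ there is a $(d,p,v)$-block with $p\ge c$ and $v\ge c\sqrt d\,(\log ed)^{-C}$.

(The recursion is modeled on the recursive majorities of Mossel and O'Donnell [16], with codes in place of majority gates.)

**Proof**

Let $\theta=b$ be a fair bit. Then $\beta=1$, and $q(y)\in[\frac14,\frac34]$ whenever $|z|\le\log3-\frac12$. This has probability above $0.4$, so we have a $(1,c_1,1)$-block.

Choose an integer $A$ with $c_12^A\ge2^{16}$. Take $e_0=0,e_1,\dots,e_k$ from Easy Lemma 2 with $r=\lfloor\log_2d\rfloor$. Apply Lemma 2(a) successively with $\ell=2^{e_1},\dots,2^{e_k}$. After $j$ applications the probability parameter is $c_12^{-e_j/2}$. The next application is allowed because $e_{j+1}\ge e_j/2+A$.

Each application multiplies the quantity $pv/\sqrt{\text{dimension}}$ by exactly $c_1^2$. The final dimension $d'$ lies in $[cd,d]$, and the final $p$ is at least $c$ because $e_k$ is bounded. Hence $v\ge c_1^{2k+1}\sqrt{d'}$. Since $k\lesssim\log(2+\log_2d)$, this is the claimed bound. Pad $\theta$ with zeros to dimension $d$. $\square$

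### 2.1.5 Lemma 4

For all $d\ge1$ and $M\ge2$ there is a law of $(\lambda^*,\theta)\in\Lambda\times\{0,1\}^d$ with

$$E\|m_{\lambda^*}-m\|_2\gtrsim\min\{d,\ \sqrt d\log M\}^{1/2}(\log ed)^{-C}.$$

**Proof**

Let $\ell=\min\{\lfloor\log^2M\rfloor,d\}$. If $\ell$ exceeds a large absolute constant, apply Lemma 2(b) to the block of Lemma 3 in dimension $\lfloor d/\ell\rfloor$, and pad with zeros. With probability at least $c_1$,

$$\|m_{\lambda^*}-m\|_2^2\gtrsim\ell\sqrt{d/\ell}\,(\log ed)^{-C}\gtrsim\min\{d,\sqrt d\log M\}(\log ed)^{-C}.$$

Otherwise $\min\{d,\sqrt d\log M\}\lesssim\sqrt d$. In this case use the block of Lemma 3 itself, identifying $b$ with two elements of $\Lambda$. On the event in (3), $\|m_{\lambda^*}-m\|_2\ge\|\beta\|_2/4$. $\square$

### 2.1.6 Lemma 5

The inequality of Theorem 3 holds for some $M$ procedures $A_1,\dots,A_M$ that are symmetric in the observations and bounded by $\frac14$. The family of laws is as in Theorem 3, $\mu$ has no atoms, and the responses lie in a finite set $\mathcal Y$ with $\frac34<|y|\le1$.

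(The example adapts Talagrand's random monotone functions [17].)

**Proof**

Put

$$q=\frac1{2\sqrt n},\quad k=\lfloor\min\{\log_2M,\sqrt n\}\rfloor,\quad\varepsilon=\frac1{512L},\quad N=\lceil\varepsilon k(1-q)^{-n/2}\rceil .$$

Take $n_L$ so large that $\varepsilon(1-q)^{-n/2}\ge1$ for $n\ge n_L$.

*The laws.* The covariate consists of a vector $x\in\{0,1\}^N$ of independent Bernoulli$(q)$ entries and an independent uniform variable on $[0,1]$. The uniform variable serves only to remove atoms. Fix an injection $\varphi:\{0,1\}^N\to(\frac34,1)$.

The laws are indexed by $b\in\{0,1\}^N$. With probability $\frac12$, the response is a fair sign. Otherwise we call the observation *informative*. In that case $|y|=\varphi(b_1x_1,\dots,b_Nx_N)$, and the sign of $y$ has mean $(-1)^{b\cdot x}/(2|y|)$. Thus $g^*=\frac14(-1)^{b\cdot x}$. The law $Q=\mu\otimes\mathrm{Unif}\{\pm1\}$ has $\chi^2(Q\|\Pi)=1$.

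*Any estimator.* Let $b$ be uniform. The data reveal $b_j$ if some informative observation has $x_j=1$. The other bits remain independent and uniform; let $U$ be their number. If $K$ observations are informative, then $U$ is binomial with $N$ trials and mean

$$\rho=N(1-q)^K\in[\varepsilon k\zeta,\ 2\varepsilon k\zeta],\qquad\text{where }\zeta=(1-q)^{K-n/2}.$$

We have $\Pr(\zeta\ge1)\ge\frac12$, and Hoeffding's lemma gives $E\zeta^2\le\sqrt e$.

The posterior variance of $g^*(x)$ is $\frac1{16}$ if $x$ involves an unrevealed bit, and $0$ otherwise. So every estimator has average risk at least

$$\tfrac1{16}E[1-(1-q)^U]\ge\tfrac1{32}(1-e^{-\varepsilon kq})\ge\varepsilon kq/64 .$$

*The procedures.* Let $V$ be a $k\times N$ matrix over $\mathbb F_2$ whose first row is all ones and whose other entries are independent and uniform. For $j\in\mathbb F_2^k$, let $A_j(D)=E[g^*\mid D,Vb=j]$, with value $0$ on impossible conditions. Repeat procedures to reach a total of $M$.

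If the $U$ columns belonging to the unrevealed bits are linearly independent, then $A_{Vb}(D)=g^*$. Only sets of even size can sum to zero. So dependence is impossible for $U\le1$, and has probability at most $2^{U-k}$ in general. Hence

$$E[U1_{\rm dependent}\mid K]\le\min\left\{\rho,\ 2^{-k}E[U(U-1)2^U\mid K]\right\}\le\min\{\rho,\ 4\rho^2e^\rho2^{-k}\}\le8\rho^2/k .$$

For the last step, use the first term if $\rho>k/2$ and the second term otherwise.

For some fixed $V$, the average risk of $A_{Vb}$ is therefore at most $\frac q{16}\cdot8E\rho^2/k\le4\varepsilon^2kq$. This also bounds the average over $b$ of the oracle risk. Finally,

$$\varepsilon kq/64-4L\varepsilon^2kq=\varepsilon kq/128\gtrsim\varepsilon\min\{1,\log M/\sqrt n\}.\qquad\square$$

### 2.1.7 Lemma 6

For the procedures of Lemma 5, there are a convex class $\mathcal G$ bounded by $1$, a convex penalty $P$, and distinct $\lambda_1,\dots,\lambda_M\in(0,1]$ with the following property. Almost surely, $\hat g_{\lambda_j}(\cdot|D)$ is unique and equals $A_j(D)$ away from the $n$ observed covariates.

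**Proof**

Choose the $\lambda_j$ so that the numbers $y/(1+\lambda_j)$, for $y\in\mathcal Y$ and $j\le M$, are all distinct. Each has absolute value above $\frac38$.

Let $S$ be any dataset of size $n$ with distinct covariates and responses in $\mathcal Y$. Define $g_{S,j}$ to be $y_i/(1+\lambda_j)$ at the $i$th covariate of $S$, and $A_j(S)$ elsewhere. Give it the cost $c(S,j)=\frac12\|g_{S,j}\|_S^2$.

Let $\mathcal G$ be the convex hull of these functions. Let $P(g)$ be the infimum of the average cost over all ways of writing $g$ as a finite convex combination of them. Then $P$ is convex.

Fix $D$ and $j$. Put $g_0=g_{D,j}$ and $v_i=g_0(x_i)$. Since $y_i-v_i=\lambda_jv_i$, every $g$ satisfies

$$\tfrac12\|y-g\|_D^2\ge\tfrac12\|y-g_0\|_D^2-\lambda_j\langle g_0,g-g_0\rangle_D .\tag{6}$$

Consider any $g_{S,j'}$. Match the points of $S$ to those of $D$ so that common covariates are matched to each other. Let $v_i'$ be the value of $g_{S,j'}$ at the point matched to $x_i$. Then

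$$c(S,j')-c(D,j)-\langle g_0,g_{S,j'}-g_0\rangle_D=\frac1n\sum_i\left(\tfrac12v_i'^2+\tfrac12v_i^2-v_i\,g_{S,j'}(x_i)\right).$$

At a common covariate the summand is $\frac12(v_i'-v_i)^2$. At any other covariate $|g_{S,j'}(x_i)|\le\frac14$, so the summand is at least $\frac12(v_i'^2-\frac1{16})\ge\frac5{128}$. The displayed quantity is thus at least some fixed $\delta_0>0$, unless $j'=j$ and $S$ is a reordering of $D$. In that case it is zero and $g_{S,j'}=g_0$.

Now take a convex combination that gives $g_0$ weight $1-t$. By (6), its squared loss plus $\lambda_j$ times its average cost is at least

$$\tfrac12\|y-g_0\|_D^2+\lambda_jc(D,j)+\lambda_j\delta_0t .$$

So $g_0$ is a minimizer. Any minimizer has representations with $t\to0$, and therefore equals $g_0$. $\square$

## 2.2 Easy algebra notes

### 2.2.1 Easy Lemma 1

Let $|g|\le G$ and $\xi=|y-g(x)|^2-|\epsilon|^2$, where $(x,y)\sim\Pi$. Then $E\xi=\|g-g^*\|^2$, and

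$$Ee^{-\eta\xi}\le1-\eta(1-a)\|g-g^*\|^2 .$$

**Proof**

With $u=g(x)-g^*(x)$, we have $\xi=|u|^2-2\langle\epsilon,u\rangle$. Thus $E[e^{-\eta\xi}\mid x]\le e^{-t}$, where $t=\eta(1-2\eta\sigma^2)|u|^2\in[0,4\eta G^2]$. Now use $e^{-t}\le1-t(1-2\eta G^2)$ and $(1-2\eta\sigma^2)(1-2\eta G^2)\ge1-a$. $\square$

### 2.2.2 Easy Lemma 2

Let $A\ge1$ and $r\ge0$ be integers. There are nonnegative integers $e_0=0,e_1,\dots,e_k$ with $k\lesssim\log(2+r)$ such that

$$e_{j+1}\ge e_j/2+A,\qquad e_k\le CA,\qquad r-CA\le\sum_je_j\le r .$$

**Proof**

Start from $r_0=r$. While $r_j\ge16(A+1)$, set $e_{j+1}=\lceil r_j/4\rceil$ and $r_{j+1}=r_j-e_{j+1}$. Then $\frac34r_j-1\le r_{j+1}\le\frac34r_j$, which gives the bounds on $k$, on $e_k$ and on the sum. Also $e_1\ge A$, and for $j\ge1$,

$$e_{j+1}-e_j/2\ge r_{j-1}/16-\tfrac34\ge A .\qquad\square$$

# 3 Corollaries

## 3.1 A near-parametric remainder when a good pilot estimate exists

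Work in the setting of Theorem 2 with $n$ even, and form the $Z_i$ of Step 2. The average of the first half has law $N(g^*,2\sigma^2I)$. Let $\tilde g$ be any estimate computed from it with $\|\tilde g\|_D\le G$. It plays the role of a fit on one of two folds.

For every $a\in(0,\frac12]$ there is a selection rule with

$$(1-a)R(\hat\lambda)\le\min_\lambda R(\lambda)+56\,a\,E\|\tilde g-g^*\|_D^2+\frac{12\,\sigma^2\log^2(eM)}{a^3n}.$$

So the refitted model is asymptotically optimal, for a suitable sequence $a\to0$, under two conditions. The pilot must attain the oracle risk up to a constant, and that risk must be much larger than $\sigma^2\log^2M/n$. The power $3$ of $1/a$ cannot be lowered, even if the constants are enlarged.

**Proof**

Condition on the first half of the $Z_i$. Run the rule on the second half with $Q=N(\tilde g,n\sigma^2I)$ and $\gamma=1/(a^2n)$, still computing every fit from all $n$ vectors.

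Put $t=\|\tilde g-g^*\|_D^2/\sigma^2\le4$. Then $\tau^2=2(e^t-1)/n\le28t/n$. Apply (2) with $s^2\le2\sigma^2$, and take expectations.

Suppose the bound held with a power $\beta\in[0,3)$. Taking $\tilde g=0$, $G=\sigma$ and $a=n^{-1/(1+\beta)}$ would give $\Delta_n(2,\sigma)=O(\sigma^2n^{-1/(1+\beta)})$. This contradicts Theorem 2. $\square$

## 3.2 Multiple regularization parameters

Return to Theorem 1, with real responses, $n\ge2$ and $\kappa\ge1$. Let $\mathcal G$ be convex, bounded by $G$, and contain $0$. Let $P_1,\dots,P_J$ be nonnegative convex penalties that vanish at $0$. Assume that measurable minimizers

$$\hat g_{\boldsymbol\lambda}(\cdot|D)\in\arg\min_{g\in\mathcal G}\ \frac12\|y-g\|_D^2+\sum_{j=1}^J\lambda_j\left(P_j(g)+\frac w2\|g\|^2\right)$$

exist for $\boldsymbol\lambda\in[n^{-t},n^t]^J$, where $t>0$ and $w\ge n^{-t}$. This is the criterion of [1, §3.3], without any smoothness assumption. Running the rule on a grid gives

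$$R(\hat{\boldsymbol\lambda})\le\inf_{\boldsymbol\lambda\in[n^{-t},n^t]^J}R(\boldsymbol\lambda)+C_t\,Gs\,(J\log n)^{1/2}(\kappa/n)^{1/4},$$

where $C_t$ depends only on $t$.

**Proof**

Write $\Omega_j=P_j+\frac w2\|\cdot\|^2$. Comparing with $g=0$ shows that $0\le\Omega_j(\hat g_{\boldsymbol\lambda})\le n^t\|y\|_D^2/2$.

The criterion is $wJn^{-t}$-strongly convex in $\|\cdot\|$. Suppose $\max_j|\lambda_j-\lambda_j'|\le n^{-3t-1}$. Adding the optimality inequalities for the two fits gives

$$wJn^{-t}\|\hat g_{\boldsymbol\lambda}-\hat g_{\boldsymbol\lambda'}\|^2\le\sum_j(\lambda_j-\lambda_j')\left(\Omega_j(\hat g_{\boldsymbol\lambda'})-\Omega_j(\hat g_{\boldsymbol\lambda})\right)\le Jn^{-2t-1}\|y\|_D^2 .$$

So $E\|\hat g_{\boldsymbol\lambda}-\hat g_{\boldsymbol\lambda'}\|^2\le s^2/n$, and the two risks differ by at most $4Gs/\sqrt n$. A grid with this spacing has $\log(eM)\le C_tJ\log n$. Apply Theorem 1. $\square$
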